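# Doubly-Unlinked Regression without Block Structure: Thresholds for Relinking and for Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In doubly-unlinked regression, responses, covariates and sampling sites are held in three files with no common ordering. Existing theory assumes one small permutation repeated over many blocks. We allow arbitrary permutations. Our model has a scalar Gaussian covariate with nonzero slope, $n$ uniform sites in $[0,1]^d$ with $d\ge2$, a Matérn field of smoothness $\nu$, and a nugget with standard deviation of order $n^{-a}$. A fixed fraction $r\in(0,1]$ of the units respond. If $\nu>2d$ and $a>2$, a polynomial-time algorithm relinks almost every response, and every response when $r=1$. If $\nu<2d$ or $a<2$, no method recovers a positive fraction of the links between any two files. Estimation has a different boundary. If $\nu>2d$ and $1/a+d/\nu<1$, the slope and the whole field can be estimated in polynomial time with error $o(1/n)$. If $\nu<2d$ or $1/a+d/\nu>1$, and $r<1$, neither can be estimated at any polynomial rate. For $r=1$ we prove this last converse only for the field and only when $\nu<2d$.

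## 1 Introduction

Shuffled regression asks what can be learned about a regression when the pairing of covariates with responses has been lost. For one unknown permutation and independent errors, much is known about the noise levels at which the pairing or the coefficients can be recovered (Hsu et al., 2017; Pananjady et al., 2018; Lufkin et al., 2024).

With spatial data, the link between a response and its location can be lost as well. Burman, Choudhury and Dey (2026) introduced the doubly-unlinked model

$$
\boldsymbol Y=\boldsymbol\Pi_X\boldsymbol X\beta+\boldsymbol\Pi_S\boldsymbol W+\boldsymbol\epsilon, \tag{1}
$$

in which $\boldsymbol W$ holds the values of a latent Gaussian field at the sites and both permutation matrices are unknown. They ask whether spatial dependence allows $\beta$ to be estimated when the links cannot be recovered. They regard the unrestricted model as intractable and study a single $K\times K$ permutation pair repeated over many blocks. In that setting they give sufficient conditions for maximum likelihood to succeed, with a weaker condition for $\beta$ than for the links. They prove no lower bounds.

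Related work covers parts of the unrestricted problem. For a single permutation and independent errors, Gong, Wu and Xu (2026) show that the coefficients can be estimable while no positive fraction of the pairing is. The broken-sample literature studies two files with a known or parametric joint law (DeGroot and Goel, 1980; Bai and Hsing, 2005), including files of unequal size (Jiao et al., 2025). Wang and Hu (2026) find matching thresholds for several files with a known joint law. Their results give the critical noise level $n^{-2}$ for three scalar Gaussian files tied by a known linear relation. Villani and Yang (2026) study planted matchings in random hypergraphs. Unlinked nonparametric regression has mainly been studied under monotonicity (Rigollet and Weed, 2019; Balabdaoui et al., 2021; Durot and Mukherjee, 2024). In (1), the relation among the three files is itself an unknown, non-monotone function of $d$ variables.

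We make three contributions. They concern a Matérn field on a fixed domain of dimension $d\ge2$, with uniform sites and a Gaussian covariate (Assumption 1).

First, we locate the threshold for relinking. It is all-or-nothing, and it requires both smoothness above $2d$ and a nugget below $n^{-2}$. Above it, the two permutations in (1) are recovered exactly in polynomial time.

Second, we show that the slope and the field can be estimated with error $o(1/n)$ on a strictly larger region. In the additional part of that region, no estimator finds a positive fraction of the links. This answers the question of Burman et al. in the unrestricted model.

Third, we show that the boundary of the larger region is sharp whenever a fixed fraction of the responses, however small, is missing. Beyond it, no polynomial rate is possible. With no missing responses, we prove this for the field when the smoothness is below $2d$.

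Section 2 gives the model, Section 3 the theorems, and Section 4 the algorithms. Section 5 lists open problems. The proofs are in the supplementary material.

## 2 Background and Problem Setup

**Notation.** Constants $c,C>0$ do not depend on $n$ and may change between lines. We write $\varphi_v$ for the $N(0,v^2)$ density and $\mathcal D=[0,1]^d$. Norms of fields are taken over $\mathcal D$. For $S$ uniform on $\mathcal D$, the law of $f(S)$, and its density when it exists, is denoted by $\mu_f$.

**Formal Problem Setup.** There are $n$ units, of which the first $N=\lceil rn\rceil$ respond:

$$
Y_i=\beta X_i+W(S_i)+\tau\varepsilon_i,\qquad i\le N .
$$

We observe $\{Y_i\}_{i\le N}$, $\{X_i\}_{i\le n}$ and $\{S_i\}_{i\le n}$ as three unordered files. Equivalently, each file is listed in an independent uniformly random order. The case $r=1$ is model (1).

**Assumption 1 (Data generation).** The numbers $d\ge2$, $\nu>0$, $a\in[0,\infty)$, $r\in(0,1]$, $\tau_0>0$ and $\beta\neq0$ are fixed.

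- The $X_i$ and $\varepsilon_i$ are standard normal, and the $S_i$ are uniform on $\mathcal D$.
- $W$ is a centered Matérn field with fixed variance and range $\phi$. Its spectral density is proportional to $(\phi^{-2}+|\omega|^2)^{-\nu-d/2}$.
- All these variables are independent, and $\tau=\tau_0n^{-a}$.

Put $\gamma=\nu/d$ and $\alpha_*=\min(a,\gamma)$, with the convention $1/0=\infty$.

**Properties of the Field.** Almost surely $W\in C^{\nu'}$ for every $\nu'<\nu$. The Cameron–Martin space $\mathcal H$ of $W$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, and its unit vectors are uniformly bounded. We use three further standard facts on $\mathcal D$, whose short proofs are recalled in Section S1.5.

- **(M1)** $\operatorname{Var}(W(s)\mid W(s_1),\dots,W(s_j))\ge c\min_i|s-s_i|^{2\nu}$.
- **(M2)** $\operatorname{Var}(W(s)-W(s'))\ge c|s-s'|^2$. Hence $W(S_1)-W(S_2)$ has a bounded density.
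- **(M3)** Almost surely $\mu_W$ has a square-integrable density.

## 3 Theoretical Guarantees

**Two Counts.** The following heuristic explains the thresholds. On a cube holding $K$ sites, $W$ is a polynomial up to an error of about $(K/n)^\gamma$. Choose a tolerance $\delta$ that exceeds this error and $\tau$.

Each response is within $\delta$ of about $n^2\delta$ false sums $\beta X_j+W(S_k)$. Relinking therefore needs $\delta\ll n^{-2}$.

Estimation needs less. The cube has about $K$ true triples and $n^2K\delta$ false ones, and the number of false ones fluctuates by only $(n^2K\delta)^{1/2}$. The correct polynomial stands out once $K\gg n^2\delta$. Since $K\le n\delta^{1/\gamma}$, this asks for $\delta^{1-1/\gamma}\ll1/n$.

**Rates for Recovery.** We begin with estimation.

**Theorem 1.** *Under Assumption 1, suppose that $\gamma>2$ and $1/a+1/\gamma<1$. For every $\alpha<\alpha_*$, Algorithm 1 can be tuned to run in polynomial time and satisfy*

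$$
\mathbb P\big(|\hat\beta-\beta|+\|\widehat W-W\|_\infty\le n^{-\alpha}\big)\to1 .
$$

The proof is in Section S1.2. The hypotheses imply $\alpha_*>1$, so the error can be made $o(1/n)$. The next result concerns the links.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $\alpha_*>2$, then with probability tending to one, Algorithm 2 correctly links all but $o(n)$ responses to their covariates and sites. If $r=1$, it correctly links all of them. It runs in polynomial time.*

*(b) Let $\alpha_*<2$. Choose any two files and any rule, based on all the data, that assigns to each record of the first a record of the second. The expected number of correct assignments is $O(n\log\log n/\log n)$, even if all model parameters are known.*

The proof is in Section S1.3. As an example, take $d=2$, $\nu=8$ and $a=3/2$ in model (1). The slope and the field can then be estimated to within $n^{-1.49}$, while every linkage method fails on almost every record.

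**Limits of Estimation.** The boundary in Theorem 1 is sharp in the following sense.

**Theorem 3.** *Under Assumption 1, suppose that $\gamma<2$ or $1/a+1/\gamma>1$. Let $c>0$, and let $\hat\beta$ and $\widehat W$ be any estimators.*

*(a) If $r<1$, then for every interval $I\not\ni0$ of positive length,*

$$
\inf_{\beta\in I}\mathbb P_\beta(|\hat\beta-\beta|\le n^{-c})\to0 .
$$

*(b) If $r<1$ or $\gamma<2$, then for every $\beta\ne0$,*

$$
\mathbb P_\beta(\|\widehat W-W\|_2\le n^{-c})\to0 .
$$

The proof is in Section S1.4. Its main step compares the three files with many conditionally independent small experiments, each containing one response, whose information can be bounded directly. For $r<1$ the theorems give the following phase diagram, complete except on the boundaries.

| Region | Links recoverable | Slope and field |
|---|---|---|
| $a>2$ and $\gamma>2$ | almost all responses | error $n^{-\alpha}$ for all $\alpha<\alpha_*$ |
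| $a<2$ and $1/a+1/\gamma<1$ | $o(n)$ | error $n^{-\alpha}$ for all $\alpha<a$ |
| $\gamma<2$ or $1/a+1/\gamma>1$ | $o(n)$ | no polynomial rate |

**Limitations.** For $r=1$, every entry except the lower right one is proved. That entry is proved only for the field with $\gamma<2$. A method that beat it at $r=1$ could not tolerate any fixed rate of nonresponse. Theorem 3 does not exclude logarithmic rates. The polynomial running times have large exponents, and we do not propose the algorithms for practical use.

## 4 Estimation by Counting Near-Coincidences

The estimator lets triples of records vote for a slope and a local polynomial, as in the Hough transform (Duda and Hart, 1972). An oscillating kernel cancels the mean contribution of the false triples.

Choose $\alpha<\alpha_*$, a number $\theta$ and a non-integer $\nu'$ such that

$$
\alpha/\gamma<\theta<\min(1,\alpha-1),\qquad \alpha d/\theta<\nu'<\nu . \tag{2}
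$$

Under the hypotheses of Theorem 1, this is possible for all $\alpha$ close enough to $\alpha_*$. Put

$$
D=\lfloor\nu'\rfloor,\qquad \delta=n^{-\alpha},\qquad \lambda=\log n,\qquad \psi(x)=e^{-x^2/(2\delta^2)}\cos(\lambda x/\delta).
$$

Divide $\mathcal D$ into cubes of side $h=1/\lceil n^{\theta/d}\rceil$, and let $K=nh^d$.

**Algorithm 1 (slope and field).** In each cube $\mathcal C$:

1. List the pairs $(b,P)$ in which $P$ is a polynomial of degree at most $D$, expanded about the center of $\mathcal C$. Both $b$ and the coefficients of $P$ range over $\delta\lambda^{-4}\mathbb Z\cap[-\lambda,\lambda]$, and $|b|\ge1/\lambda$.
2. Let $p_l$ count the sites $S_k\in\mathcal C$ with $P(S_k)$ in the bin $[l\delta,(l+1)\delta)$. Call $P$ *admissible* if $\sum_lp_l^2\le3K$.
3. Among the pairs with $P$ admissible, maximize
$$
\Psi(b,P)=\sum_{i\le N}\ \sum_{j\le n}\ \sum_{k:\,S_k\in\mathcal C}\psi\big(Y_i-bX_j-P(S_k)\big).
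$$

Let $\widehat W$ equal the maximizing polynomial on each cube, and let $\hat\beta$ be the maximizing $b$ in the first cube. Use zero if there is no admissible pair.

The algorithm does not depend on the order of any file. It does not use $r$, $\tau_0$, or the variance and range of $W$.

**Algorithm 2 (links).** Choose $2<\alpha'<\alpha<\alpha_*$, and let $\hat\beta,\widehat W$ have the accuracy $n^{-\alpha}$ of Theorem 1. Call a triple $(i,j,k)$ *feasible* if

$$
|Y_i-\hat\beta X_j-\widehat W(S_k)|\le\Delta:=n^{-\alpha'} .
$$

While some response lies in exactly one feasible triple of unused records, accept that triple and mark its records as used.

The second algorithm is the usual peeling procedure for hypergraph matchings; see Villani and Yang (2026).

## 5 Discussion

In the unrestricted model, a smooth field and a small nugget can undo shuffling completely. With a moderately larger nugget, the records cannot be relinked, but the regression and the field are still determined very accurately. This is the regime sought by a data holder who wants to release associations and conceal links. It is narrow: it requires $\nu>2d$ and a nugget between $n^{-2}$ and $n^{-\nu/(\nu-d)}$.

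Several questions remain. We expect Theorem 3 to hold in full when $r=1$, but our proof uses the records of nonrespondents. The optimal polynomial rates, the behavior on the boundaries, and the case $d=1$ are also open. In one dimension, (M3) can fail for smooth fields. It would also be useful to reach the threshold of Theorem 1 with a practical algorithm.

# SUPPLEMENTARY MATERIAL

## S1 Proofs

All statements are for sufficiently large $n$.

### S1.1 Propositions used in Theorem 3

Assume here that $\gamma<2$ or $1/a+1/\gamma>1$. Fix $\beta_0>0$ and $M\ge1$, on which constants may depend. Put $k=\lceil30\log n/\log\log n\rceil$. We consider slopes $\beta>0$ with

$$
t=\beta^2-\beta_0^2\in[0,1/k],
$$

and all bounds are uniform in $t$. Let $v_0^2=\beta_0^2+\tau^2$ and $v^2=v_0^2+t$. Given $W=f$, a response has density $q_f=\varphi_v*\mu_f$. With $\xi$ standard normal, define

$$
\mathfrak m_j(t,f)=\mathbb E\big(f(S)+\sqrt t\,\xi\big)^j,\qquad Z=\big(\lfloor n^{10}\mathfrak m_j(t,f)\rfloor\big)_{1\le j\le k}.
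$$

The first two propositions show that $Z$ determines the response density accurately but does not determine $\beta$ accurately. The same mechanism makes a noise variance hard to estimate in deconvolution (Matias, 2002).

**Proposition 1.** *On $\{\|f\|_\infty\le M\}$, $Z$ takes $\exp(O(\log^2n))$ values. There are probability densities $\bar q_z$, not depending on $t$, such that on this set*

$$
q_f\le(1+2n^{-3})\,\bar q_Z,\qquad \bar q_z(y)\ge\frac{n^{-3}}{\pi(1+y^2)} .
$$

*Proof.* We have $|\mathfrak m_j|\le(M+\sqrt{tj})^j$, which gives the count. The Hermite expansion is

$$
q_f(y)=\varphi_{v_0}(y)\sum_{j\ge0}\frac{\mathfrak m_j\,\mathrm{He}_j(y/v_0)}{j!\,v_0^j}.
$$

Cramér's inequality states that $|\mathrm{He}_j(x)|\le1.09\sqrt{j!}\,e^{x^2/4}$. Also

$$
\sum_{j>k}\frac{(M+\sqrt{tj})^j}{\sqrt{j!}\,v_0^j}\le (C/k)^{k/2}\le n^{-10}.
$$

So two pairs $(t,f)$ with the same $Z$ have densities that differ by at most $Cn^{-10}e^{-y^2/(4v_0^2)}$. For each $z$, choose one such density and mix it with the standard Cauchy density, giving the latter weight $n^{-3}$. ∎

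**Proposition 2.** *Let $\mathfrak m=(\mathfrak m_j)_{0\le j\le k}$. For every $c>0$, the total variation distance between the laws of $\mathfrak m(t,W)$ and $\mathfrak m(0,W)$ tends to zero uniformly in $t\le n^{-c}$.*

*Proof.* We use Gaussian integration by parts, as in Malliavin calculus (Nualart, 2006). Fix $\epsilon>0$ and $0<\nu'<\min(\nu,1)$. Choose $M_1\ge1$ so that the following event $\mathcal G$ has probability at least $1-\epsilon$: $\|W\|_{C^{\nu'}}\le M_1$, and the range of $W$ has length at least $1/M_1$.

Divide $\mathcal D$ into $k^{O(1)}$ cubic cells such that, on $\mathcal G$, $W$ oscillates by at most $1/(4M_1k)$ in each cell. In each cell take a smooth probability density supported there, with $\mathcal H$-norm at most $k^{O(1)}$. Let $(e_i)$ be an $\mathcal H$-orthonormal basis of the span of these densities. Write $W=W^\perp+\sum_i\xi_ie_i$, where the $\xi_i$ are standard normal and independent of each other and of $W^\perp$.

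The Jacobian of $(\mathfrak m_j(0,W))_{1\le j\le k}$ in $\xi$ is $J_{ji}=j\int W^{j-1}e_i$. Put $\Gamma=JJ^\top$. We claim that $\operatorname{tr}\Gamma^{-1}\le e^{C_1k}$ on $\mathcal G$.

For a unit vector $x$, let $P(u)=\sum_{j\le k}jx_ju^{j-1}$. Choose $k$ equally spaced levels spanning the range of $W$, and for each level a cell in which it is attained. Let $h_i$ be the density of the $i$th chosen cell. By the mean value theorem, $\int P(W)h_i=P(u_i)$ for points satisfying

$$
|u_i|\le M_1,\qquad |u_i-u_{i'}|\ge\frac{|i-i'|}{2M_1k}.
$$

Moreover, $|P(u_i)|\le\|h_i\|_{\mathcal H}|J^\top x|$. The coefficients of the $i$th Lagrange polynomial for these nodes are at most

$$
\frac{(1+M_1)^{k-1}(2M_1k)^{k-1}}{(i-1)!\,(k-i)!}\le e^{Ck}.
$$

Some coefficient of $P$ has modulus at least $k^{-1/2}$. Hence $|J^\top x|\ge e^{-Ck}$, which proves the claim.

Take a smooth $\zeta_0:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Set

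$$
\zeta=\zeta_0\big(e^{-C_1k}\operatorname{tr}\Gamma^{-1}\big)\ \zeta_0\Big(M_1^{-2k}\int W^{2k}\Big),
$$

with $\zeta=0$ where $\Gamma$ is singular. Then $\zeta=1$ on $\mathcal G$.

The moments satisfy $\mathfrak m(t,W)=e^{tA}\mathfrak m(0,W)$, where $(A\mathfrak m)_j=\binom j2\mathfrak m_{j-2}$. The vector field $u=J^\top\Gamma^{-1}(A\mathfrak m(0,W))_{1\le j\le k}$ therefore satisfies

$$
\partial_t\mathfrak m(t,W)=u\cdot\nabla_\xi\mathfrak m(t,W).
$$

On the support of $\zeta$, the moments $\mathfrak m(0,W)$, their first two $\xi$-derivatives and $\Gamma^{-1}$ are all bounded by $e^{Ck}$. So are $\zeta u$ and its first derivatives. For smooth $G$ with $|G|\le1$, integration by parts gives

$$
\Big|\frac{d}{dt}\mathbb E\big[\zeta\,G(\mathfrak m(t,W))\big]\Big|
=\Big|\mathbb E\big[G(\mathfrak m(t,W))\,\{\xi\cdot\zeta u-\operatorname{div}(\zeta u)\}\big]\Big|\le e^{Ck}.
$$

The distance is thus at most $2\epsilon+te^{Ck}$, and $e^{Ck}=n^{o(1)}$. ∎

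By Proposition 1 we can choose $T=C_0\sqrt{\log n}$ such that

$$
\int_{|y|>T}\frac{\varphi_v(y-u)}{\bar q_z(y)}\,dy\le1\qquad\text{for all }|u|\le M\text{ and all }z. \tag{S1}
$$

Define

$$
\chi(f)=\int_{|y|\le T}\int\mu_f(u)^2\,\frac{\varphi_v(y-u)}{q_f(y)}\,du\,dy .
$$

**Proposition 3.** $\mathbb E[\chi(W);\ \|W\|_\infty\le M]=o(\log n)$.

*Proof.* Fix $|y|\le T$ and put $G_s=\varphi_v(y-W(s))/q_W(y)$, so that $\int G_s\,ds=1$. The inner integral in $\chi(W)$ equals $\int G_s\,\mu_W(W(s))\,ds$. By Lebesgue differentiation and Fatou's lemma, its expectation on $\{\|W\|_\infty\le M\}$ is at most

$$
\liminf_{x\downarrow0}\iint\frac1{2x}\,\mathbb E\big[G_s;\ \|W\|_\infty\le M,\ |W(s)-W(s')|\le x\big]\,ds\,ds'. \tag{S2}
$$

For a unit vector $e\in\mathcal H$, write $W=W^\perp+\xi e$ and regard $G_s$ as a function of $\xi$. Suppose that

$$
\varphi_1(\xi)G_s(\xi)\le B\Big(1+\int\varphi_1G_s\Big)\quad\text{whenever }\|W\|_\infty\le M .
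$$

The last event in (S2) confines $\xi$ to an interval of length $2x/|e(s)-e(s')|$. So the integrand in (S2) is at most $B(1+\mathbb EG_s)/|e(s)-e(s')|$. We make two choices of $e$.

First, (M2) provides $e$ with $|e(s)-e(s')|\ge c|s-s'|$. Moving $\xi$ by at most $1/T$ changes $\log G_s$ by $O(1)$. Moving it toward the origin decreases $\varphi_1$ by at most a constant factor. Thus $B=CT$ works.

Second, take a nonnegative bump centered at $s'$ that vanishes at $s$, with $e(s')\ge c|s-s'|^\nu$. As $\xi$ moves by at most $1$ in one of the two directions, $G_s$ decreases by at most a constant factor. For large $|y|$ this holds because $G_s$ is monotone there, and for bounded $|y|$ it is immediate. Since $G_s\le e^{CT}$, either $\varphi_1G_s\le1$ or $|\xi|\le C\sqrt T$. In the latter case, moving $\xi$ by $T^{-1/2}$ changes $\varphi_1$ by a bounded factor. Thus $B=C\sqrt T$ works.

It follows that (S2) is at most

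$$
C\int_{|x|\le\sqrt d}\min\big(T|x|^{-1},\sqrt T|x|^{-\nu}\big)\,dx .
$$

This is $o(T)$ by dominated convergence, since $d\ge2$. Integrating over $|y|\le T$ gives $o(T^2)$. ∎

Given $\epsilon\in(0,1/2)$, use (M3) and Proposition 3 to choose $M$ and a sequence $1\le\ell_n=o(\log n)$ such that

$$
\mathcal A=\{f:\|f\|_\infty\le M,\ \|\mu_f\|_2\le M,\ \chi(f)\le\ell_n\}
$$

has probability at least $1-\epsilon$. **For the rest of this subsection, $W$ is conditioned on $\mathcal A$.** Let $V$ be a function of $W$ that determines $Z$ and takes at most $e^H$ values.

A *system* $(j,n')$ consists of $n'$ covariates, $n'$ sites and $j$ responses. The responses are computed from distinct, uniformly chosen covariates and, independently, from distinct, uniformly chosen sites. The choices are hidden. Our data form a system $(N,n)$.

A *probe of size $m$* is a system $(1,m)$. Different systems share $W$ and are otherwise independent. For a system $(j,n')$ together with a collection $\mathbf J$ of probes, let

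$$
F(j,n';\mathbf J)=\mathbb E\,\mathrm{KL}\big(\text{law of all responses given }V\text{ and all covariates and sites}\ \big\|\ \textstyle\bigotimes\bar q_Z\big).
$$

Write $F_0(\mathbf J)$ when there are only probes.

If $\gamma<2$, fix $p$ with $1/2<p<\min(1,1/\gamma)$. Otherwise let $p=1$. Put

$$
w=1+\sup_{s\in\mathcal D}\int_{\mathcal D}(|s-s'|^\nu+\tau)^{-p}\,ds' .
$$

In the first case $w=O(1)$. In the second, $w=O(n^{a(1-1/\gamma)})$ and $a(1-1/\gamma)<1$. So for some $\eta_0>0$,

$$
n^{1-2p}\,w\le n^{-3\eta_0}. \tag{S3}
$$

This is where the boundary in Theorem 3 enters. The next proof adapts the moment method for Gaussian local times (Pitt, 1978).

**Proposition 4.** *Fix $\eta>0$. If the probes have sizes $m_i\le n$ with $w\sum_im_i^{-2p}\le n^{-\eta}$, then*

$$
F_0\le C\Big(\ell_n\sum_im_i^{-1}+H+1\Big).
$$

*Proof.* Let $\mathbb E'$ average over an independent copy $W'$ of $W$ given $V$. Write $y_i$ for the response in probe $i$, and $(x_i,s_i)$ for the pair that generated it. Then $F_0=\mathbb E\log\Lambda$, where

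$$
\Lambda=\mathbb E'\prod_i(A_i+B_i),\qquad A_i=\frac{\varphi_\tau(y_i-\beta x_i-W'(s_i))}{m_i^2\,\bar q_Z(y_i)} .
$$

Here $B_i$ is the sum of the corresponding terms for the other $m_i^2-1$ pairs in the probe.

Given $(W,W')$, we bound the mean of $m_i^2$ times each term of $B_i$. There are three cases.

- If the covariate and the site are both false, the mean is $\int q_Wq_{W'}/\bar q_Z\le1+2n^{-3}$.
- If only the site is true, the mean is $\iint\varphi_v(y-W(s))\,\varphi_v(y-W'(s))/\bar q_Z(y)\,dy\,ds$. This is at most $C$, because $\bar q_Z(y)\ge\varphi_v(|y|+M)/2$.
- If only the covariate is true, the mean is
$$
\iint(\mu_W*\varphi_\tau)(u)\,(\mu_{W'}*\varphi_\tau)(u)\,\frac{\varphi_\beta(y-u)}{\bar q_Z(y)}\,du\,dy .
$$
The product of the first two factors is at most $\frac12(\mu_W^2+\mu_{W'}^2)*\varphi_\tau$. By Proposition 1 and (S1), the mean is at most $2\ell_n+M^2$.

Therefore $\mathbb E[B_i\mid W,W']\le1+C\ell_n/m_i$. Put $G=C\ell_n\sum_im_i^{-1}$, and expand

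$$
\Lambda=\sum_{\mathcal I}\Lambda_{\mathcal I},\qquad \Lambda_{\mathcal I}=\mathbb E'\prod_{i\in\mathcal I}A_i\prod_{i\notin\mathcal I}B_i .
$$

Let $\pi_V$ be the unconditioned probability that the field lies in $\mathcal A$ and has label $V$. For nonnegative integrands, $\pi_V\mathbb E'$ is at most the expectation under the unconditioned Matérn law.

For $i\in\mathcal I$, let $\rho_i$ be the distance from $s_i$ to the nearest earlier true site in $\mathcal I$, with $\rho_i=1$ for the first one. By (M1), the unconditioned joint density of $(W'(s_i)+\tau\varepsilon_i')_{i\in\mathcal I}$ is at most $\prod_{i\in\mathcal I}C/(\rho_i^\nu+\tau)$. Hence

$$
\mathbb E\big[\pi_V\Lambda_{\mathcal I}\mid W,\text{ probes in }\mathcal I\big]\le e^G\prod_{i\in\mathcal I}\frac{C}{m_i^2\,\bar q_Z(y_i)\,(\rho_i^\nu+\tau)} .
$$

Proposition 1 and (S1) give $\mathbb E[\bar q_Z(y_i)^{-p}\mid W,s_i]\le e^{CT}=n^{o(1)}$. Integrating the sites from last to first gives

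$$
\mathbb E\prod_{i\in\mathcal I}(\rho_i^\nu+\tau)^{-p}\le|\mathcal I|!\,w^{|\mathcal I|}.
$$

The function $x\mapsto x^p$ is subadditive and concave, so

$$
\mathbb E(\pi_V\Lambda)^p\le e^{pG}\sum_{\mathcal I}|\mathcal I|!\prod_{i\in\mathcal I}\big(n^{o(1)}wm_i^{-2p}\big)
\le e^{pG}\sum_{j\ge0}\Big(n^{o(1)}w\sum_im_i^{-2p}\Big)^j\le2e^{pG}.
$$

Finally, $-\mathbb E\log\pi_V\le H+\log2$, and Jensen's inequality gives the result. ∎

We now transfer this bound to the three files. The use of monotone information increments is familiar from all-or-nothing results (Reeves et al., 2019).

**Proposition 5.** *Let $F=F(N,n;\varnothing)$.*

*(a) If $r<1$, then $F\le C(\ell_n+n^{-\eta_0}H)$.*

*(b) If $\gamma<2$, then for each $\epsilon'\in(0,1/2)$ there is $\eta'>0$ such that $F\le Cn^{\epsilon'}\log n+n^{-\eta'}H$.*

*Proof.* Every response has the same value $c_0=-\mathbb E\log\bar q_Z(Y)\le C\log n$. Adding a response, to the system or as a new probe, increases $F(j,n';\mathbf J)$ by $c_0$ minus a conditional differential entropy. The increment is an average divergence, so it is nonnegative. It is at most $C\log n$, since the entropy is at least that of $\tau\varepsilon_1$. Additional conditioning can only increase it.

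For $m\le n'-j$ and any integer $J\ge1$, we claim that

$$
F(j+1,n';\mathbf J)-F(j,n';\mathbf J)\le\frac1J\,F\big(j,n'-m;\ \mathbf J\text{ and }J\text{ more probes of size }m\big). \tag{S4}
$$

To see this, reveal a set of $m$ covariates consisting of the one used by response $j+1$ and $m-1$ uniformly chosen unused ones. Do the same for the sites. The revealed records and response $j+1$ form a probe of size $m$. The remaining records and the first $j$ responses form a system $(j,n'-m)$, independent of that probe given $W$.

The left side of (S4) is therefore at most the increment from adding one probe to this smaller system. Successive probes of equal size are exchangeable, so their increments are nondecreasing. The first increment is at most the average of the first $J$, which proves (S4).

(a) Let $L=\lceil3/\eta_0\rceil$, $m=\lfloor(n-N)/L\rfloor\asymp n$ and $J=\lceil n^{1+\eta_0}\rceil$. For $0\le l\le L$, put

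$$
\Phi_l=F(N,n-lm;\ lJ\text{ probes of size }m).
$$

Summing (S4) over $j<N$ gives, for $l<L$,

$$
\Phi_l\le F_0(lJ\text{ probes})+n^{-\eta_0}\Phi_{l+1}.
$$

The first term is zero for $l=0$. For $l\ge1$ it is at most $C(n^{\eta_0}\ell_n+H)$, by (S3) and Proposition 4. Since $\Phi_L\le n^3$, iteration proves (a).

(b) Put $\eta=\epsilon'(2p-1)/3$ and $L=\lceil4/\eta\rceil$. A *batch* consists of $\lceil n^\eta m\rceil$ probes of size $m$ for each power of two $m\in[n^{\epsilon'},n]$. Let

$$
\Phi_l=\max_{j\le n'\le n}F(j,n';\ l\text{ batches}).
$$

Add the responses one at a time. For each of these $m$, at most $m$ steps have $m\le n'-j<2m$. By (S4), each such step costs at most $\Phi_{l+1}/(n^\eta m)$. At most $2n^{\epsilon'}$ other steps remain. Thus

$$
\Phi_l\le F_0(l\text{ batches})+Cn^{\epsilon'}\log n+2n^{-\eta}(\log n)\,\Phi_{l+1}.
$$

For up to $L$ batches, $w\sum_im_i^{-2p}\le Cn^{-2\eta}$. Proposition 4 bounds the first term by $C(n^\eta\ell_n\log n+H)$, and this term again vanishes for $l=0$. Since $\Phi_L\le n^3$, iteration proves (b) with $\eta'=\eta/2$. ∎

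### S1.2 Proof of Theorem 1

It suffices to prove an error bound of $5\lambda^2\delta$ whenever $\alpha<\alpha_*$ and (2) holds, because $\alpha$ can be increased slightly. There are polynomially many cubes and grid pairs. This gives the running time and permits union bounds over all of them.

Condition on $W$, so that $\|W\|_{C^{\nu'}}$ and $\|\mu_W\|_2$ are finite constants. By (2), for some $\kappa>0$,

$$
K\ge n^\kappa(1+n^2\delta).
$$

Rounding $\beta$ and the Taylor polynomial of $W$ gives, in each cube, a grid pair with

$$
|b^*-\beta|\le\delta\lambda^{-4},\qquad \sup_{\mathcal C}|P^*-W|\le\delta\lambda^{-3}.
$$

**Step 0: regularity of the sites.** With probability tending to one, the following hold.

1. Every cube contains between $K/2$ and $2K$ sites, at least $rK/2$ of which belong to respondents.
2. For every $x\ge\delta$, at most $\lambda^2n^2x$ ordered pairs $i\ne k$ have $|W(S_i)-W(S_k)|\le x$.

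The first statement follows from Chernoff's bound. For the second, the expected number of pairs is at most $2n^2x\|\mu_W\|_2^2$, and we apply Markov's inequality at the $O(\lambda)$ dyadic scales in $[\delta,1]$.

Consequently $P^*$ is admissible. Also, an interval of length $x\ge\delta$ contains at most $1+\lambda n\sqrt x$ of the values $W(S_i)$.

Fix a cube and an admissible $P$, and put $g(x)=\sum_{S_k\in\mathcal C}\psi(x-P(S_k))$. The Gaussian envelope of $\psi$ and Young's convolution inequality give

$$
\sum_l\ \sup_{l\delta\le x<(l+1)\delta}g(x)^2\le C\sum_lp_l^2\le CK. \tag{S5}
$$

In particular $\|g\|_\infty^2\le CK$ and $\|g\|_2^2\le CK\delta$.

We have $\psi(x)=\operatorname{Re}\mathbb E\,e^{i(\lambda+\xi)x/\delta}$ with $\xi$ standard normal. So for any Gaussian variable $G$ with standard deviation at least $\delta$,

$$
|\mathbb E\psi(G)|\le\mathbb E\,e^{-(\lambda+\xi)^2/2}\le e^{-\lambda^2/4}. \tag{S6}
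$$

**Step 1: terms with $i\ne j$.** Condition on the sites. Given either unit $i$ or unit $j$, the variable $Y_i-bX_j$ is Gaussian with standard deviation at least $1/\lambda$. So $g(Y_i-bX_j)$ has conditional means of modulus at most $2Ke^{-\lambda^2/4}$, and conditional second moments at most $C\lambda K\delta$. For large fixed $q$, Lemma 2 gives

$$
\Big\|\sum_{i\ne j}g(Y_i-bX_j)\Big\|_q\le C_qn^{2/q}\big(\sqrt{\lambda n^2K\delta}+\sqrt K\big)+o(1)\le Kn^{-\kappa/3}.
$$

The sum exceeds $Kn^{-\kappa/4}$ in modulus with probability at most $n^{-q\kappa/12}$. Taking $q$ large, we obtain, uniformly over cubes and admissible pairs,

$$
\Psi(b,P)=\sum_{i\le N}g\big(W(S_i)+(\beta-b)X_i+\tau\varepsilon_i\big)+o(K). \tag{S7}
$$

**Step 2: wrong slopes.** Suppose $|b-\beta|\ge\delta$. Given the sites, the terms in (S7) are independent and bounded by $C\sqrt K$. Their means are negligible by (S6). The variables $(\beta-b)X_i+\tau\varepsilon_i$ have a common law, so the sum of the second moments is at most

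$$
\sup_x\sum_ig(W(S_i)+x)^2\le(1+\lambda n\sqrt\delta)\,CK\le CK^{3/2}.
$$

By Bernstein's inequality, the sum exceeds $K^{7/8}$ in modulus with probability at most $2e^{-cK^{1/4}}$. Hence $\Psi(b,P)=o(K)$ uniformly over these pairs.

**Step 3: accidental matches.** Put $\delta'=3\lambda\delta$. For $S_k\in\mathcal C$, call $(i,k)$ a *hit* if $|W(S_i)-P(S_k)|\le\delta'$. We show that there are $o(K)$ hits with $i\ne k$, uniformly over admissible $P$. Let $w_k$ be the number of such hits for a given $k$.

Let $\tilde w_l$ count the values $W(S_i)$ within $\delta'$ of bin $l$. Two values counted for the same bin differ by at most $3\delta'$, and a pair is counted for $O(\lambda)$ bins. Step 0 gives $\sum_l\tilde w_l(\tilde w_l-1)\le C\lambda^4n^2\delta$. By Cauchy–Schwarz,

$$
\sum_k(w_k-1)_+\le\sum_lp_l(\tilde w_l-1)_+\le C\lambda^2\sqrt{Kn^2\delta}=o(K).
$$

It remains to count the $k$ with $w_k\ge1$. An admissible $P$ occupies at least $(K/2)^2/(3K)=K/12$ bins. So the interval $P(\mathcal C)$ has length $R\ge K\delta/20$. Fix any grid polynomial whose range is this long.

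Condition on which sites lie in $\mathcal C$ and on the positions of the others. Reveal the sites in $\mathcal C$ one at a time. Let $A_k$ be the part of $P(\mathcal C)$ within $\delta'$ of the value of $W$ at a site known before $S_k$. On the event of Step 0,

$$
\frac{|A_k|}R\le\frac{2\delta'(1+\lambda n\sqrt{3R})}{R}\le C\lambda^2\Big(\frac1K+\sqrt{\frac{n^2\delta}K}\Big)\le n^{-\kappa/3}.
$$

Consider the event that $|A_k|/R\le n^{-\kappa/3}$ and $P(S_k)\in A_k$. By Lemma 1(b), its conditional probability given the past is at most $Cn^{-\kappa/(6D)}$. By Chernoff's bound, more than $K/\lambda$ of these events occur with probability at most $e^{-K/(2\lambda)}$.

Repeat the argument in the reverse order. Every $k$ with $w_k\ge1$ is counted in at least one of the two passes. A union bound completes the step.

**Step 4: the maximizer.** With probability tending to one, all $|X_i|$ and $|\varepsilon_i|$ are at most $\lambda$. If $|b-\beta|<\delta$, a pair $(i,k)$ that is not a hit then contributes at most $e^{-\lambda^2/2}$ in modulus to (S7). By Step 3,

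$$
\Psi(b,P)=\sum_{i\le N,\ S_i\in\mathcal C}\psi\big(Y_i-bX_i-P(S_i)\big)+o(K).
$$

For $(b^*,P^*)$, every argument of $\psi$ has modulus at most $3\delta\lambda^{-3}$. Thus $\Psi(b^*,P^*)\ge rK/3$.

By Step 2, the maximizer $(\hat b,\hat P)$ has $|\hat b-\beta|<\delta$. It must also have at least $rK/4$ hits with $i=k$. At those sites $|\hat P-P^*|\le2\delta'$.

If a grid polynomial has $\sup_{\mathcal C}|P-P^*|>\lambda\delta'$, Lemma 1(a) shows that $\{|P-P^*|\le2\delta'\}$ has relative volume $o(1)$ in $\mathcal C$. This set contains at least $rK/4$ sites with probability at most $e^{-cK}$. A final union bound gives $\|\widehat W-W\|_\infty\le4\lambda^2\delta$. ∎

### S1.3 Proof of Theorem 2

Write $U_i=W(S_i)$. A triple $(i,j,k)$ is *false* unless $i=j=k$.

**Part (a).** The hypotheses of Theorem 1 hold. With probability tending to one, every true triple is feasible, and every feasible triple satisfies

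$$
|\beta(X_i-X_j)+U_i-U_k|\le2\Delta. \tag{S8}
$$

On this event Algorithm 2 never accepts a false triple.

Condition on $W$. A false triple satisfies (S8) with probability at most $C\Delta$. This follows from the density of $X_j$ if $j\ne i$, and from (M3) otherwise. The expected number of such triples is $O(n^3\Delta)=o(n)$. Every response that lies in none of them is linked, which proves the first claim.

Now let $r=1$. Draw an arrow $i\to j$ for each false triple satisfying (S8). We show that with probability tending to one there is no directed cycle, including loops.

Consider a cycle through distinct units $i_1,\dots,i_l$, using sites $k_1,\dots,k_l$. Given the sites, the first $l-1$ inequalities (S8) hold with probability at most $(C\Delta)^{l-1}$. Adding all $l$ inequalities gives

$$
\Big|\sum_{u=1}^l(U_{i_u}-U_{k_u})\Big|\le2l\Delta .
$$

Suppose $(k_u)$ is not a rearrangement of $(i_u)$. The sum is then a combination of independent variables with at least two nonzero integer coefficients, since the coefficients add to zero. By Cauchy–Schwarz, its density is at most $\|\mu_W\|_2^2$. If instead $(k_u)$ is a rearrangement, then $l\ge2$ and there are at most $l!\le2n^{l-2}$ choices for it.

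The expected number of cycles is therefore at most

$$
\sum_{l\ge1}l\,(Cn^2\Delta)^l+2\sum_{l\ge2}(Cn^2\Delta)^{l-1}\to0 .
$$

In the absence of cycles, every nonempty set of unused units contains a unit with no arrow into that set. Its response has exactly one feasible triple of unused records. So the algorithm links every unit.

**Part (b).** We use an entropy converse of the kind known for matching with a given joint law (Wang and Hu, 2026). The additional point is that the field supplies noise of size $n^{-\gamma}$.

Reveal which records belong to nonrespondents. Their covariate–site pairing is uniform and independent of everything else, so it contributes $O(1)$ correct guesses in expectation. We may therefore discard them.

Put $\delta=n^{-\alpha_*}$ and $\lambda=\log n$. Attach to each remaining site the extra observation $\tilde U_k=U_k+\delta\xi_k$, with independent standard normal $\xi_k$. Let $\mathcal O$ be the enlarged data, listed in random orders. Let $\Pi$ be the set of true triples of positions, which is uniform over $(N!)^2$ possibilities.

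Given $\Pi$, the covariates, the sites and the $\tilde U_k$, the responses are Gaussian with covariance

$$
\Gamma=\tau^2I+(\Sigma^{-1}+\delta^{-2}I)^{-1},
$$

up to ordering. Here $\Sigma$ is the covariance of $W$ at the sites. We claim that $\mathbb E\log\det\Gamma\ge2N\log\delta-CN$.

This is immediate if $a\le\gamma$. Otherwise let $\rho_k$ be the distance from $S_k$ to its nearest neighbor. By (M1), $(\Sigma^{-1})_{kk}\le C\rho_k^{-2\nu}$. Hadamard's inequality gives

$$
\log\det\Gamma\ge2N\log\delta-\sum_k\log\big(1+C(n\rho_k^d)^{-2\gamma}\big).
$$

Each summand has bounded mean because $\mathbb P(n\rho_k^d\le x)\le Cx$. This proves the claim.

The responses have bounded variance, so their joint differential entropy is at most $CN$. Hence the mutual information between $\Pi$ and $\mathcal O$ is at most $N\log(1/\delta)+CN$.

Choose a uniformly random position $I$ in the first of the two files, and let $B$ be the pair of positions of its true partners. Subadditivity of entropy gives

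$$
H(B\mid\mathcal O,I)\ge N^{-1}H(\Pi\mid\mathcal O)\ge\log(N^2\delta)-C. \tag{S9}
$$

Call a triple *plausible* if $|Y_i-\beta X_j-\tilde U_k|\le C\lambda\delta$. A true triple is plausible except with probability $O(n^{-2})$. A false one is plausible with probability at most $C\lambda\delta$, by the density of $X_j$ or by (M2).

Let $A_1$ count the plausible triples containing record $I$. Let $A_2$ count those that also contain its true partner in the second file. Then

$$
\mathbb E(1+A_1)\le C\lambda N^2\delta,\qquad \mathbb E(1+A_2)\le C\lambda(1+N\delta).
$$

Let $E$ be the event that the rule is correct at $I$, and put $x=\mathbb P(E)$. To describe $B$, first state whether the true triple is plausible and whether $E$ holds. If it is plausible, then specify one of the $A_2$ triples on $E$, or one of the $A_1$ triples off $E$. Jensen's inequality gives $\mathbb E[1_E\log(1+A_2)]\le x\log\mathbb E(1+A_2)+1$, and likewise on $E^c$. Therefore

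$$
H(B\mid\mathcal O,I)\le x\log(1+N\delta)+(1-x)\log(N^2\delta)+\log\lambda+C .
$$

Comparison with (S9) yields

$$
x\log\frac{N^2\delta}{1+N\delta}\le\log\lambda+C .
$$

The fraction is at least $cn^{\min(1,\,2-\alpha_*)}$. Thus $x=O(\log\log n/\log n)$. ∎

### S1.4 Proof of Theorem 3

By the symmetry $X\mapsto-X$, we may take the slopes to be positive. Fix $\epsilon>0$ small and construct $\mathcal A$ as in Section S1.1. Let $\mathbb Q_z$ be the law under which the three files are independent and the responses are i.i.d. from $\bar q_z$. Then $F$ in Proposition 5 is the average divergence of the law of the data given $V$ from $\mathbb Q_Z$.

**Part (a).** Choose $\beta_0$ in the interior of $I$, and put

$$
\beta_l=\beta_0+3ln^{-c},\qquad 1\le l\le n_c:=\lfloor n^{c/2}\rfloor .
$$

These slopes lie in $I$ and have $t=O(n^{-c/2})$. Let $\mathbb P_l$ be the joint law of $Z$ and the data under $\beta_l$, conditioned on the corresponding set $\mathcal A$. Let $\varpi_l$ be the marginal law of $Z$. Proposition 2 gives $\mathrm{TV}(\varpi_l,\varpi_1)\le3\epsilon$. Proposition 5(a), with $V=Z$, gives $F=o(\log n)$ uniformly in $l$.

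Let $\bar{\mathbb Q}$ draw $Z$ from $\varpi_1$ and then the data from $\mathbb Q_Z$. The events $E_l=\{|\hat\beta-\beta_l|\le n^{-c}\}$ are disjoint. So $\bar{\mathbb Q}(E_l)\le1/n_c$ for some $l$.

The likelihood ratio of $\mathbb P_l$ to $\bar{\mathbb Q}$ is the product of $\varpi_l(Z)/\varpi_1(Z)$ and the conditional likelihood ratio given $Z$. The first factor exceeds $2$ with $\mathbb P_l$-probability at most $6\epsilon$. The positive part of the logarithm of the second has mean at most $F+1$. So the second factor exceeds $n_c^{1/2}$ with probability $o(1)$. Hence

$$
\mathbb P_l(E_l)\le6\epsilon+o(1)+2n_c^{-1/2}.
$$

Removing the conditioning adds at most $\epsilon$, and $\epsilon$ is arbitrary.

**Part (b).** Take $\beta_0=\beta$. Fix $0<\nu'<\min(\nu,1)$. Let $\overline W(s)$ be the average of $\widehat W$ over a cube in $\mathcal D$ of side $n^{-c/d}$ that contains $s$. If $\|\widehat W-W\|_2\le n^{-c}$, then

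$$
\|\overline W-W\|_\infty\le n^{-c/2}+C\|W\|_{C^{\nu'}}\,n^{-c\nu'/d}.
$$

For a suitable $c'>0$, it therefore suffices to show that $\|\overline W-W\|_\infty\le n^{-c'}$ has vanishing probability.

Take a regular grid of $n_*\asymp n^{c'/(2\gamma)}$ points $s_j$. Put

$$
V_j=\lfloor n^{c'}W(s_j)\rfloor,\qquad V=(Z,V_1,\dots,V_{n_*}).
$$

Condition on $\mathcal A$. We may take $H=O(n_*\log n)$. Proposition 5(a), or 5(b) with $\epsilon'$ small, gives $F=o(n_*)$. The mutual information between $V$ and the data is at most $F$ plus the entropy of $Z$. It is therefore $o(n_*)$.

Let $E$ be the event that $|n^{c'}\overline W(s_j)-V_j|\le2$ for every $j$. If $V$ were independent of the data, (M1) would bound the probability of $E$ by

$$
2\,(Cn^{-c'}n_*^\gamma)^{n_*}\le e^{-n_*}.
$$

The data-processing inequality now bounds its actual probability by $(o(n_*)+\log2)/n_*$, which tends to zero. The event $E$ contains $\{\|\overline W-W\|_\infty\le n^{-c'}\}$. Removing the conditioning and letting $\epsilon\downarrow0$ completes the proof. ∎

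### S1.5 Known Technical Lemmas

**Proofs of (M1)–(M3).** Suppose $h\in\mathcal H$ has $h(s)=1$ and vanishes at $s_1,\dots,s_j$. Then every linear predictor of $W(s)$ from these values has mean squared error at least $\|h\|_{\mathcal H}^{-2}$. A bump of radius $\rho$ has $\|h\|_{\mathcal H}^2\le C\rho^{-2\nu}$, which gives (M1).

The spectral density is bounded below near the origin, which gives the variance bound in (M2). The density bound follows because $|s|^{-1}$ is locally integrable for $d\ge2$.

For (M3), use the argument of Berman (1969):

$$
\mathbb E\int|\widehat{\mu_W}(\omega)|^2\,d\omega=\iint\Big(\frac{2\pi}{\operatorname{Var}(W(s)-W(s'))}\Big)^{1/2}ds\,ds'<\infty .
$$

Plancherel's theorem gives the conclusion. ∎

**Lemma 1.** *Let $P\not\equiv0$ be a polynomial of degree at most $D$ on a cube, and let $S$ be uniform on the cube. With $C=C(d,D)$:*

*(a) $\mathbb P(|P(S)|\le x\sup|P|)\le Cx^{1/D}$ for $x>0$.*

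*(b) If the range of $P$ has length $R>0$, then $\mathbb P(P(S)\in A)\le C(|A|/R)^{1/(2D)}$ for every Borel set $A$.*

*Proof.* Part (a) is the multivariate Remez inequality (Brudnyi and Ganzburg, 1973). For (b), rescale to the unit cube and assume $0<|A|\le R$. Some partial derivative has supremum modulus at least $R/d$. By (a), the set on which its modulus is at most $xR$ has volume at most $Cx^{1/D}$. On each line in that coordinate direction, $P$ has at most $D$ monotone pieces. So the rest of $P^{-1}(A)$ has volume at most $D|A|/(xR)$. Take $x=(|A|/R)^{1/2}$. ∎

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent, and let $H_{ij}=H_{ij}(\xi_i,\xi_j)$ for $i\ne j$. Suppose $|H_{ij}|\le A$. Suppose also that, given either argument, $H_{ij}$ has mean of modulus at most $\epsilon$ and second moment at most $\sigma^2$. Then for $q\ge2$,*

$$
\Big\|\sum_{i\ne j}H_{ij}\Big\|_q\le C_q\big\{n^{2/q}(n\sigma+A)+n^2\epsilon\big\}.
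$$

This follows from the Rosenthal inequality for canonical U-statistics (Giné, Latała and Zinn, 2000), after decoupling (de la Peña, 1992). Centering each kernel in both arguments changes the sum by at most $3n^2\epsilon$.
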